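# Which Designs Make the Block Gibbs Sampler Fast for All Data? A Sharp Criterion for Replicated Linear Mixed Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a Bayesian linear mixed model with fixed, proper, conditionally conjugate priors and $n$ independent clusters that share one identifiable design. We study the worst relaxation time of the block Gibbs sampler over all data whose sample mean and covariance lie in a large compact set of nondegenerate values. It is governed by a number $\kappa$ that depends only on the design. If $\kappa\ge1/2$, the worst relaxation time has exact order $n^{2/3}$. If $\kappa<1/2$, it has order at least $n$, and it is exponentially large when there is one random factor. The condition $\kappa\ge 1/2$ is also necessary and sufficient for the maximum likelihood estimate to be unique for all nondegenerate data. With one random factor we give a formula for $\kappa$. For the one-way model with group sizes $m_i$, the condition reads $\sum m_i^2/\sum m_i\le2\min m_i-1$.

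*AMS 2010 subject classifications.* Primary 65C05; secondary 62F15, 62J10

*Key words and phrases.* Convergence complexity; Multimodal likelihood; Poincaré inequality; Spectral gap; Variance components

## 1 Introduction

Román and Hobert (2015) proved that the block Gibbs sampler for the general linear mixed model is geometrically ergodic under conditions that do not involve the response. Their result removed an orthogonality assumption of Johnson and Jones (2010), and it allows unbalanced designs. It does not, however, say whether the rate of convergence is useful. In this article we ask which designs guarantee a good rate whatever the response turns out to be, even if the model fits it badly.

We let the data set grow by replication. For clusters $k=1,\dots,n$,
$$Y_k=X\beta+\sum_{i=1}^rZ_iu_{ik}+u_{0k},$$
where $X$ is $d\times p$, $Z_i$ is $d\times q_i$, $r\ge1$, and $u_{0k}$ is the error. Put $Z_0=I_d$ and $q_0=d$. Given the precisions $\lambda=(\lambda_0,\dots,\lambda_r)$, the vectors $u_{ik}\sim \mathrm N(0,\lambda_i^{-1}I)$ are independent. The priors are independent, with
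$$\beta\sim \mathrm N(\mu_\beta,\Sigma_\beta),\qquad \lambda_i\sim\text{Gamma}(a_i,b_i).$$
The hyper-parameters are arbitrary, subject to propriety, and do not change with $n$. This is the model of Román and Hobert with design matrices $1_n\otimes X$ and $I_n\otimes Z_i$. We assume throughout that it is identifiable: $X$ has full column rank ($p=0$ is allowed), and the matrices $K_i=Z_iZ_i^T$, $0\le i\le r$, are linearly independent.

The block Gibbs sampler alternates between $\lambda$ and $\theta=(\beta,(u_{ik})_{i\ge1})$. Let $\rho$ be its $L^2$ convergence rate and let $\tau_n(y)=1/(1-\rho)$ be its relaxation time. Write $\xi=(\bar y,S)$ for the sample mean and covariance (with divisor $n$) of $y_1,\dots,y_n$. Define
$$\mathcal D=\{\xi:S\succ0\},\qquad \mathcal D_M=\{\xi:\|\bar y\|\le M,\ M^{-1}I\preceq S\preceq MI\}.$$
Every $\xi\in\mathcal D$ can occur once $n>d$. Our object of study is
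$$T_n(M)=\sup\{\tau_n(y):\xi(y)\in\mathcal D_M\}.$$

To state the result, let $v_i=1/\lambda_i$, $V=V(v)=\sum_iv_iK_i$, and $\mathcal V=\{v\in[0,\infty)^{r+1}:V\succ0\}$. Let the columns of $L$ be an orthonormal basis of $\mathrm{col}(X)^\perp$, and put $P=L(L^TVL)^{-1}L^T$. After maximizing over $\beta$, the negative log-likelihood per cluster is
$$\ell(v)=\ell(v;\xi)=\tfrac12\big\{\log\det V+\mathrm{tr}(V^{-1}S)+\bar y^TP\bar y\big\}.$$
A *maximum likelihood estimate* (MLE) is a minimizer of $\ell$ on $\mathcal V$. Write $\partial_i=\partial/\partial v_i$. Call $v\in\mathcal V$ *stationary* if $\partial_i\ell\ge0$ and $v_i\partial_i\ell=0$ for all $i$. At such a point, call $\delta\neq0$ a *free direction* if $\delta_i=0$ whenever $\partial_i\ell>0$.

With $\Delta=\sum_i\delta_iK_i$, the second derivative of $\ell$ in the direction $\delta$ is $\mathcal A-\frac12\mathcal I$, where
$$\mathcal I=\mathrm{tr}(V^{-1}\Delta V^{-1}\Delta),\qquad \mathcal A=\mathrm{tr}(V^{-1}\Delta V^{-1}\Delta V^{-1}S)+\bar y^TP\Delta P\Delta P\bar y .$$
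Up to a factor of two, these are the expected information and the average information of Gilmour et al. (1995). Define the *index of the design* by
$$\kappa=\inf\ \mathcal A/\mathcal I, \tag{1}$$
where the infimum is over all $\xi\in\mathcal D$, all stationary points and all free directions. It depends only on $X,Z_1,\dots,Z_r$. Section 5 gives formulas from which the data have been eliminated.

**Theorem 1.** *Let $M$ be sufficiently large. The following bounds hold for all large $n$, with positive constants $c,C$ that do not depend on $n$.*

1. *If $\kappa\ge1/2$, then the MLE is unique for every $\xi\in\mathcal D$, and*
$$c\,n^{2/3}\le T_n(M)\le C\,n^{2/3}.$$
2. *If $\kappa<1/2$, then the MLE is not unique for some $\xi\in\mathcal D$, and $T_n(M)\ge c\,n$.*
3. *If the set of MLEs is disconnected for some $\xi\in\mathcal D$, then there is a non-empty open set $\mathcal O\subset\mathcal D$ such that $\tau_n(y)\ge e^{cn}$ whenever $\xi(y)\in\mathcal O$. This always happens when $r=1$ and $\kappa<1/2$.*

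Thus the worst relaxation time is sublinear exactly when $\kappa\ge1/2$. When $\kappa<1/2$, it can avoid exponential growth only if $r\ge2$ and the likelihood has a continuum of maximizers for some data. We have not excluded that case, and for it we prove only the linear bound.

The criterion is especially simple for the one-way random effects model.

**Corollary 1.** *Suppose that each cluster consists of groups of sizes $m_1,\dots,m_g$, not all equal to one, that $X=1_d$, and that $Z_1$ indicates the groups. Put $m=\min m_i$ and $\tilde m=\sum m_i^2/\sum m_i$. Then*
$$\kappa=\frac{m-1}{\tilde m-1}.$$
*Hence, for large $M$, $T_n(M)$ has order $n^{2/3}$ if $\tilde m\le2m-1$, and it is at least $e^{cn}$ otherwise.*

For example, equally many groups of sizes 2 and 3 give $\kappa=5/8$, while sizes 2 and 4 give $\kappa=3/7$. Both samplers are geometrically ergodic by Corollary 1 of Román and Hobert (2015). If the clusters are drawn from any population with a finite, nonsingular covariance matrix, the first has relaxation time $O(n^{2/3})$ almost surely. The second is exponentially slow for an open set of populations.

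We now describe related work. Qualitative results have been extended to improper priors (Román and Hobert, 2012) and to non-normal random effects (de la Cruz and Humeniy, 2026). Quantitative results with unknown variances are available for particular models with one random factor (Yang and Rosenthal, 2023; Qin and Hobert, 2022; Jin and Hobert, 2022). The closest of these is Jin and Hobert (2022). They allow any response with bounded mean square, but they require the group sizes to grow faster than the square of the number of groups. Ascolani and Zanella (2024) treat replicated two-level models and obtain bounded mixing times from a warm start when the data come from the model. These papers give sufficient conditions for fast convergence. They do not characterize the designs for which it holds. Woodard and Rosenthal (2013) showed, for a motif discovery model, that lack of fit can make a Gibbs sampler exponentially slow.

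Multimodality in mixed models is well documented (Liu and Hodges, 2003; Gross et al., 2012; Henn and Hodges, 2014). Classical uniqueness results rely on balance, expressed through Jordan algebras (Seely, 1971; Szatrowski, 1980). Zwiernik et al. (2017) use concavity of the log-likelihood on a region that depends on the data. The link between curvature and multiple roots goes back to Efron (1978), and deducing uniqueness from the Hessian at stationary points is the method of Mäkeläinen et al. (1981). Our converse is in the spirit of the Bunt–Motzkin theorem on unique nearest points (see Bauschke et al., 2009). Convexity of the model is not necessary here, because $S$ is confined to the positive definite cone.

Section 2 relates the sampler to the marginal posterior of the variances. Section 3 treats the likelihood, and Section 4 completes the proof of Theorem 1. Section 5 computes the index and proves Corollary 1.

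## 2 The Gibbs Sampler

Let $u_i$ stack $u_{i1},\dots,u_{in}$, so that $u_0$ is the vector of residuals. Given $\theta$ and $y$, the precisions are independent, with
$$\lambda_i\sim\text{Gamma}\big(a_i+nq_i/2,\ b_i+\|u_i\|^2/2\big).$$
Given $\lambda$ and $y$, the vector $\theta$ is normal. The rate $\rho$ is the squared maximal correlation between the two blocks (Liu et al., 1994). Equivalently,
$$\tau_n=\sup_f\frac{\mathrm{Var} f(\theta)}{E\,\mathrm{Var}(f|\lambda)}=\sup_g\frac{\mathrm{Var}\, g(\lambda)}{E\,\mathrm{Var}(g|\theta)}. \tag{2}$$
Here and below, expectations are posterior expectations. The constants $c,C>0$ may change from line to line, and they never depend on $n$. Matrix norms are Frobenius norms.

Put $t_i=\log v_i$, $D_i=\partial/\partial t_i=v_i\partial_i$ and $\nabla=(D_0,\dots,D_r)$. Let $H=X^TV^{-1}X$ and $\hat\beta=H^{-1}X^TV^{-1}\bar y$. Integrating out $\theta$ shows that the posterior density of $t$ is proportional to $e^{-U}$, where
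$$U=n\ell+\sum_{i=0}^r(a_it_i+b_ie^{-t_i})+R_n, \tag{3}$$
$$R_n=\tfrac12\log\det(H+n^{-1}\Sigma_\beta^{-1})+\tfrac12(\hat\beta-\mu_\beta)^T\big(\Sigma_\beta+(nH)^{-1}\big)^{-1}(\hat\beta-\mu_\beta).$$
For fixed $n$, the likelihood is at most a multiple of $v_0^{-nd/2}$. Hence $t_i$ and $1/v_i$ have posterior moments of all orders. This justifies the integrations by parts below, all of which have the form
$$E(\phi\,D_iU)=E(D_i\phi). \tag{4}$$

We need three preliminary results, which are proved in the Appendix. Set
$$w=1+\mathrm{tr}(V^{-1}).$$
In the first two results, the constants are uniform over $\xi\in\mathcal D_M$.

**Lemma 1.**

1. *Suppose that $\mathrm{Var}\,h\le\Gamma\,E(\|\nabla h\|^2/w)$ for every smooth $h(t)$ such that $h$ and $\|\nabla h\|^2/w$ are bounded. Then $\tau_n\le1+Cn\Gamma$.*
2. *For every smooth, non-constant $g(t)$ with finite variance, $\tau_n\ge cn\,\mathrm{Var}\,g/E\|\nabla g\|^2$.*

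**Lemma 2.**

1. *The first and second $t$-derivatives of $R_n$ are bounded. On each compact subset of $\mathcal V$, so are $R_n$ and its first and second $v$-derivatives.*
2. *There are a compact set $\Omega\subset\mathcal V$ and a smooth vector field $F(t)$, with $F$ and $\mathrm{div}F$ bounded, such that*
$$F_i\le Cv_i,\qquad F\cdot\nabla\ell\ge cw-C1_\Omega .$$
*Every stationary point of $\ell$ lies in $\Omega$.*

**Lemma 3.** *The sublevel sets of $\ell$ in $\mathcal V$ are compact. Suppose that $U$ is computed from data $\xi_n\to\xi\in\mathcal D$. Then, for non-empty sets $O$ open and $A$ closed in $\mathcal V$,*
$$\liminf\tfrac1n\log\int_Oe^{-U}dt\ge-\inf_O\ell(\cdot\,;\xi),\qquad \limsup\tfrac1n\log\int_Aw^2e^{-U}dt\le-\inf_A\ell(\cdot\,;\xi).$$

By (3) and Lemma 2,
$$D_iU=nv_i\partial_i\ell-b_i/v_i+O(1). \tag{5}$$

## 3 Stationary Points of the Likelihood

Call a stationary point *nondegenerate* if $\mathcal A>\mathcal I/2$ in every free direction.

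**Proposition 1.** *If $\kappa\ge1/2$, then for every $\xi\in\mathcal D$ there is exactly one stationary point, and it is nondegenerate. If $\kappa<1/2$, then some $\xi\in\mathcal D$ has more than one MLE.*

Both halves of the proof compare arbitrary data with data that the model fits exactly. We have
$$2\partial_i\ell=\mathrm{tr}(V^{-1}K_i)-\mathrm{tr}(V^{-1}K_iV^{-1}S)-\bar y^TPK_iP\bar y. \tag{6}$$
Suppose that $\xi=(0,V^*)$ with $V^*=V(v^*)$ and $v^*\in\mathcal V$. Put $\Theta=I-V^{-1/2}V^*V^{-1/2}$. Then
$$2\partial_i\ell=\mathrm{tr}(V^{-1/2}K_iV^{-1/2}\Theta),\qquad 2\sum_i(v_i-v_i^*)\partial_i\ell=\|\Theta\|^2. \tag{7}$$
At a stationary point the last sum is non-positive, so $\Theta=0$. Thus $v^*$ is the only stationary point for these data.

Now let $v$ be stationary for an arbitrary $\xi\in\mathcal D$, and define
$$\xi_s=\big(\sqrt s\,\bar y,\ (1-s)V+sS\big). \tag{8}$$
For some $\epsilon>0$, this lies in $\mathcal D$ for all $s\in[0,1+\epsilon]$. Replacing $\xi$ by $\xi_s$ multiplies (6) at $v$ by $s$, so $v$ remains stationary. It also replaces $\mathcal A$ by $(1-s)\mathcal I+s\mathcal A$.

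*Proof of Proposition 1.* Suppose that $\kappa\ge1/2$. If $\mathcal A=\mathcal I/2$ in some free direction, then (8) with $s>1$ gives $\kappa<1/2$. So every stationary point is nondegenerate.

Let $v^\circ$ be stationary for $\xi^\circ$, and let $J=\{j:\partial_j\ell(v^\circ)>0\}$. Choose a small box around $v^\circ$. For all $\xi$ near $\xi^\circ$, throughout the box, $\partial_j\ell>0$ for $j\in J$, and $\ell$ is strictly convex in the other coordinates. A stationary point in the box must have $v_J=0$ and minimize this strictly convex function, so there is at most one. There is at least one, because $v^\circ$ is a strict local minimizer for $\xi^\circ$, and a local minimizer persists under small perturbations.

Stationarity is a closed condition on $(\xi,v)$, and Lemma 2 confines stationary points to a compact set. It follows that their number is finite and locally constant in $\xi$. The set $\mathcal D$ is connected, and the number is one at $(0,V^*)$. This proves the first claim.

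For the converse, let $\mathcal E$ be the set of pairs $(\xi,v)$ with $\xi\in\mathcal D$ and $v$ stationary. Map such a pair to $(z,\bar y,N)$. Here $z_i=v_i-\partial_i\ell$, and $N$ is the projection of $V^{-1}SV^{-1}$ onto $\mathrm{span}(K_0,\dots,K_r)^\perp$ in the space of symmetric matrices.

This map has a continuous inverse. Indeed, $v_i=z_i^+$ and $\partial_i\ell=z_i^-$, and (6) then determines the remaining component of $V^{-1}SV^{-1}$. The only restrictions on $(z,\bar y,N)$ are the open conditions $V\succ0$ and $S\succ0$. Hence $\mathcal E$ is homeomorphic to an open subset of a Euclidean space of the same dimension as $\mathcal D$.

Let $\mathcal E_0\subset\mathcal E$ consist of the pairs in which $v$ is an MLE. It is closed in $\mathcal E$. Suppose that the MLE $\hat v(\xi)$ is always unique. Then $\hat v$ is continuous, by compactness, and $\xi\mapsto(\xi,\hat v(\xi))$ is a continuous injection. By Brouwer's invariance of domain, its image $\mathcal E_0$ is open in $\mathcal E$. The path (8) joins every point of $\mathcal E$ to a point of $\mathcal E_0$. Therefore $\mathcal E=\mathcal E_0$, so every stationary point is a global minimizer.

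If $\kappa<1/2$, some point of $\mathcal E$ has a free direction $\delta$ with $\mathcal A<\mathcal I/2$. Increase slightly each coordinate $z_i$ that equals zero. The strict inequality persists, and now $v_i>0$ and $\partial_i\ell=0$ whenever $\delta_i\ne0$. The resulting stationary point is not a local minimizer, which is a contradiction. □

## 4 Convergence Rates

### 4.1 The upper bound

**Proposition 2.** *Suppose that $\xi^\circ\in\mathcal D$ has exactly one stationary point $\hat v$, and that it is nondegenerate. Then $\tau_n\le Cn^{2/3}$ for all large $n$, uniformly over $\xi$ in a neighborhood of $\xi^\circ$. If every $\hat v_i$ is positive, then $\tau_n\le C$ there.*

We will verify the inequality in the first part of Lemma 1. As in Bakry et al. (2008), drift conditions reduce it to an inequality on a small set. On that set, $t_i$ receives curvature of order $nv_i^2$ from the likelihood and $1/v_i$ from the prior. The minimum of their sum has order $n^{1/3}$, which explains the exponent.

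*Proof.* Let $B=\{v\ge0:\max_i|v_i-\hat v_i|<\eta\}$, with $\eta$ small. Let $h$ be as in Lemma 1, centered so that $E(h1_B)=0$. Put $\mathcal Q=E(\|\nabla h\|^2/w)$.

*Step 1: the tails.* Lemma 2 gives $-\sum_ib_iF_i/v_i\ge-C$. Hence, for large $n$,
$$F\cdot\nabla U-\mathrm{div}F\ge cnw-Cn1_\Omega.$$
By (4), $E[h^2(F\cdot\nabla U-\mathrm{div}F)]=2E(hF\cdot\nabla h)$. Also,
$$2|hF\cdot\nabla h|\le \tfrac12cnwh^2+C\|\nabla h\|^2/(nw).$$
Since $w\ge1$, we obtain
$$Eh^2\le CE(h^21_\Omega)+Cn^{-2}\mathcal Q. \tag{9}$$

*Step 2: the set $\Omega\setminus B$.* No point of this compact set is stationary for $\xi^\circ$. So at each of its points there is an $i$ with either $\partial_i\ell<0$ or $v_i\partial_i\ell>0$. Apply (5) near that point, with $\xi$ near $\xi^\circ$. In the first case,
$$D_iU\le-cnv_i-b_i/v_i+C\le-c\sqrt n .$$
In the second case, $D_iU\ge cn$.

Let $\chi(v)\ge0$ be smooth, equal to one near the point, and compactly supported in the neighborhood just described. Both $D_i\chi$ and $w$ are bounded on its support. Taking $\phi=\chi h^2$ in (4) gives
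$$c\sqrt n\,E(\chi h^2)\le CEh^2+2E(\chi|h||D_ih|)\le CEh^2+\tfrac12c\sqrt n\,E(\chi h^2)+Cn^{-1/2}\mathcal Q .$$
Finitely many of the sets $\{\chi=1\}$ cover $\Omega\setminus B$. Thus
$$E(h^21_{\Omega\setminus B})\le Cn^{-1/2}Eh^2+Cn^{-1}\mathcal Q. \tag{10}$$

*Step 3: the box $B$.* Let $J=\{j:\partial_j\ell(\hat v;\xi^\circ)>0\}$. Use the coordinates $z_j=\sqrt{v_j}$ for $j\in J$ and $z_i=v_i$ for $i\notin J$.

Since $\hat v_J=0$, the $z$-Hessian of $\ell(\cdot\,;\xi^\circ)$ at $\hat v$ is block diagonal. One block is $\mathrm{diag}(2\partial_j\ell)_{j\in J}$, and the other is positive definite by nondegeneracy. Hence the $z$-Hessian of $\ell$ is at least $cI$ on $B$, provided that $\eta$ is small and $\xi$ is near $\xi^\circ$.

Including the Jacobian, the prior adds $(a_i+1)\log z_i+b_i/z_i$ to the negative log density for $i\notin J$. It adds $(2a_j+1)\log z_j+b_j/z_j^2$ for $j\in J$. In both cases the second derivative on $B$ is at least $cz_i^{-3}-C$. By Lemma 2, for large $n$, the full $z$-Hessian is therefore at least $c\,\mathrm{diag}(n+z_i^{-3})$.

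The inequality of Brascamp and Lieb (1976) applies to a density proportional to $e^{-W}$ on a convex set, with Hessian $W''\succ0$. It bounds the variance of $h$ by the mean of $(h')^T(W'')^{-1}h'$, where $h'$ is the gradient. Here $|\partial h/\partial z_i|\le2|D_ih|/z_i$, and $w$ is bounded on $B$. Thus
$$E(h^21_B)\le C\sum_iE\bigg[\frac{(D_ih)^2\,1_B}{nz_i^2+z_i^{-1}}\bigg]\le Cn^{-1/3}\mathcal Q. \tag{11}$$
If all $\hat v_i$ are positive, then the $z_i$ are bounded away from zero on $B$, and $n^{-1/3}$ can be replaced by $n^{-1}$.

Combine (9), (10) and (11), and absorb the term $Cn^{-1/2}Eh^2$ into the left side. This gives $\mathrm{Var}\,h\le Cn^{-1/3}\mathcal Q$, or $Cn^{-1}\mathcal Q$ when all $\hat v_i$ are positive. Lemma 1 completes the proof. □

**Remark 1.** By (7), Proposition 2 applies at $\xi^\circ=(X\beta,V(v^*))$ for every design. Exponential slowness on the classes $\mathcal D_M$ is therefore always a consequence of lack of fit.

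### 4.2 The lower bounds

**Proposition 3.** *Let $v_1^*=0$, and let $v_i^*=1$ for $i\neq1$. For every design, the data $\xi=(0,V(v^*))$ give $\tau_n\ge cn^{2/3}$.*

*Proof.* Put $\gamma=E(1/v_1)$. Apply (4) with $\phi=1-v_i^*/v_i$, sum over $i$, and use (5) and (7). For $i\ne1$, the terms that do not involve $\ell$ are bounded above, because $-b_i/v_i^2$ dominates near zero. Hence
$$nE\|\Theta\|^2\le C(1+\gamma). \tag{12}$$

Since $V^*\preceq(1+\|\Theta\|)V$, equation (7) gives $|\partial_1\ell|\le C(\|\Theta\|+\|\Theta\|^2)$. Now apply (4) with $i=1$ and $\phi=1/v_1$. This yields
$$b_1\gamma^2\le b_1E(v_1^{-2})\le nE(\partial_1\ell)+C\gamma\le C\big\{\sqrt{n(1+\gamma)}+1+\gamma\big\}.$$
Therefore $\gamma\le Cn^{1/3}$.

Let $G=v_1V^{-1/2}K_1V^{-1/2}$, so that $0\preceq G\preceq I$. If $\|\Theta\|\le1/2$, then $\frac23V^*\preceq V\preceq2V^*$. In that case, linear independence of the $K_i$ gives $v_1\le C\|V-V^*\|\le C\|\Theta\|$. So in all cases $\|G\|\le C\min(1,\|\Theta\|)$, and
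$$v_1^2\partial_1^2\ell\le\mathrm{tr}\{G^2(I-\Theta)\}\le C\|\Theta\|^2.$$

Next, $E(D_1U)=0$ gives $nE(v_1\partial_1\ell)=b_1\gamma+O(1)$. Using (12), we get
$$E(D_1U)^2=E(D_1^2U)=nE(v_1\partial_1\ell+v_1^2\partial_1^2\ell)+b_1\gamma+O(1)\le Cn^{1/3}.$$
By (4), $\mathrm{Cov}(t_1,D_1U)=1$. The Cauchy–Schwarz inequality now gives $\mathrm{Var}\,t_1\ge cn^{-1/3}$. Take $g=t_1$ in Lemma 1. □

*Proof of Theorem 1.* **Part 1** follows from Propositions 1, 2 and 3 and the compactness of $\mathcal D_M$.

**Part 2.** By Proposition 1, there is a $\xi^*=(\bar y,S^*)$ whose set $\mathcal M$ of MLEs contains two points $v\ne v'$. We will perturb $S^*$ so that the posterior does not concentrate near any single point.

On $\mathcal M$, the equation $\sum_iv_i\partial_i\ell=0$ reads $\mathrm{tr}(V^{-1}S^*)+\bar y^TP\bar y=d$. So $\det V$ is constant on $\mathcal M$. Put
$$\bar B=\tfrac12\{V(v)^{-1}+V(v')^{-1}\}.$$
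Since $\log\det$ is strictly concave, $V^{-1}\ne\bar B$ on $\mathcal M$. By compactness, $\|V^{-1}-\bar B\|\ge\epsilon>0$ on a neighborhood of $\mathcal M$.

Keep $\bar y$ fixed, and define $\Lambda_n(S)=n^{-1}\log\int e^{-U}dt$. Its gradient in $S$ is $-\frac12E(V^{-1})$. By Lemma 3, it converges locally uniformly to $\Lambda(S)=-\min\ell(\cdot\,;\bar y,S)$. Evaluating $\ell$ at $v$ and at $v'$ and averaging shows that
$$\Lambda(S)\ge\Lambda(S^*)-\tfrac12\mathrm{tr}\{\bar B(S-S^*)\}.$$
Let $S_n$ minimize
$$\Lambda_n(S)+\tfrac12\mathrm{tr}(\bar BS)+\|S-S^*\|^2$$
over a small closed ball about $S^*$. The limit of this function has $S^*$ as its unique minimizer, so $S_n\to S^*$. For large $n$, the gradient vanishes at $S_n$. Under the posterior for $(\bar y,S_n)$, we thus have
$$E(V^{-1})=\bar B+4(S_n-S^*)\to\bar B .$$

By Lemma 3, this posterior concentrates near $\mathcal M$ and satisfies $Ew^2\le C$. Hence some entry $g$ of $V^{-1}$ has variance at least $c$. Since $\|\nabla g\|\le Cw$, Lemma 1 gives $\tau_n\ge cn$.

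**Part 3.** Suppose that the set of MLEs for $\xi^*$ is the union of disjoint, non-empty compact sets $\mathcal M_0$ and $\mathcal M_1$. Choose a smooth $g(v)$, with compact support in $\mathcal V$, that equals $j$ on a relatively compact open neighborhood $O_j$ of $\mathcal M_j$. Let $A$ be the support of $\nabla g$ in $\mathcal V$. It is compact and contains no MLE. Therefore
$$\inf_A\ell+\inf_{\mathcal V}\ell-\inf_{O_0}\ell-\inf_{O_1}\ell$$
is positive at $\xi^*$. By continuity, it is at least $2c$ on a compact neighborhood of $\xi^*$.

Writing $\pi$ for posterior probability, we have $\mathrm{Var}\,g\ge\pi(O_0)\pi(O_1)$ and $E\|\nabla g\|^2\le C\pi(A)$. Lemmas 1 and 3 give $\liminf n^{-1}\log\tau_n\ge2c$ along every convergent sequence of data in that neighborhood. By compactness, $\tau_n\ge e^{cn}$ throughout it for large $n$.

Finally, let $r=1$ and write $K=K_1$. Put $v=v_0(1,h)$. For fixed $h$, there is a unique minimizing $v_0$, and the minimum of $2\ell$ is a constant plus the logarithm of
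$$\det(I+hK)\Big(\sum_k\frac{\sigma_k}{1+hk}\Big)^d. \tag{13}$$
The sum runs over the distinct eigenvalues of $K$ and $L^TKL$. The weights $\sigma_k$ are non-negative, and they are positive at the eigenvalues of $K$ because $S\succ0$.

At $h=-1/k_{\max}$, the second factor in (13) has a pole of order $d$. The first has a zero of smaller order, since $K$ is not a multiple of $I$. So (13) is a non-constant rational function, and it has finitely many minimizers on $[0,\infty)$. The ray $v_0=0$ contains at most one further MLE. The set of MLEs is therefore finite, and it is disconnected whenever it has more than one point. □

## 5 Computing the Index

For $r=1$, let $k_1,\dots,k_d$ be the eigenvalues of $K=K_1$. Let $\mathcal K$ be the set of all eigenvalues of $K$ and of $L^TKL$. For $h\ge0$, put $x(k)=k/(1+hk)$. Let $\bar x$ and $s_x^2$ be the mean and variance of $x(k_1),\dots,x(k_d)$ under equal weights. Let $x_-\le\bar x\le x_+$ be the nearest points of $x(\mathcal K)$ on each side of $\bar x$.

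**Proposition 4.**

1. *If $r=1$, then*
$$\kappa=\inf_{h\ge0}\frac{(\bar x-x_-)(x_+-\bar x)}{s_x^2}. \tag{14}$$
2. *For any $r$, if each $K_i$ maps $\mathrm{col}(X)$ into itself, then*
$$\kappa=\inf_{v\in\mathcal V,\ \delta\neq0}\ \max_\Gamma\ \frac{\mathrm{tr}(V^{-1}\Gamma)}{\mathrm{tr}(V^{-1}\Delta V^{-1}\Delta)}. \tag{15}$$
*The maximum is over matrices $\Gamma=\sum_i\gamma_iK_i\preceq\Delta V^{-1}\Delta$ such that $\gamma_i\le0$ whenever $v_i=\delta_i=0$.*

In a Jordan algebra, $\Delta V^{-1}\Delta$ itself lies in the span of the $K_i$. By (15), the condition $\kappa\ge1/2$ asks only that it dominate a suitable element of that span carrying half of its trace.

*Proof.* For the first part, define $f(k)=(\delta_0+\delta_1k)/(v_0+v_1k)$. If $v_0>0$ and $h=v_1/v_0$, then $f$ ranges over the affine functions of $x$. With $\sigma_k$ as in (13), put $p_k=\sigma_k/\{d(v_0+v_1k)\}$. Diagonalizing $K$ and $L^TKL$ gives
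$$\mathcal I=\sum_jf(k_j)^2,\qquad\mathcal A=d\sum_kp_kf(k)^2,\qquad2\sum_i\delta_i\partial_i\ell=\sum_jf(k_j)-d\sum_kp_kf(k).$$
As the data vary, $(p_k)$ ranges over all non-negative vectors that are positive at the eigenvalues of $K$.

Both partial derivatives vanish exactly when $(p_k)$ is a probability vector under which $x$ has mean $\bar x$. The infimum of the variance of $x$ over these vectors is $(\bar x-x_-)(x_+-\bar x)$. The lower bound holds because $(x-x_-)(x-x_+)\ge0$ on $\mathcal K$. It is approached by mixing the law on $\{x_-,x_+\}$ with mean $\bar x$ with a small amount of the uniform law on $k_1,\dots,k_d$. In particular, the infimum is at most $s_x^2$.

For $f=x-\bar x+\alpha$, we have
$$\mathcal A/\mathcal I=(\alpha^2+\mathrm{Var}_p\,x)/(\alpha^2+s_x^2),$$
and constant $f$ gives the ratio 1. This yields the expression in (14). If one partial derivative is positive, then every free direction is a multiple of $v$, and the ratio is again 1. The remaining case, $v_0=0$ with both derivatives zero, requires $K\succ0$. It is the limit $h\to\infty$, because the ratio in (14) is continuous and unchanged by affine transformations of $x$.

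For the second part, invariance gives $\ell(\cdot\,;\bar y,S)=\ell(\cdot\,;0,S+ee^T)$ with $e=LL^T\bar y$. So we may take $\bar y=0$. Fix $v$ and $\delta$, and put $T=V^{-1}SV^{-1}$. We must minimize $\mathrm{tr}(\Delta V^{-1}\Delta T)$ over $T\succ0$ subject to
$$\mathrm{tr}(K_iT)\le\mathrm{tr}(K_iV^{-1}),$$
with equality unless $v_i=\delta_i=0$. The constraints are affine, and the positive definite matrix $T=V^{-1}$ satisfies them. Strong duality for semidefinite programs therefore gives (15). □

*Proof of Corollary 1.* The eigenvalues of $K$ are $m_1,\dots,m_g$ and $d-g$ zeros. The non-zero eigenvalues of $L^TKL$ come from compressing $K$ to a subspace of its range, so they are at least $m$. If $m=1$, then at $h=0$ we have $\bar x=1\in\mathcal K$, and so $\kappa=0$.

Suppose that $m\ge2$. Put
$$z_i=\frac{x(m_i)}{x(m)}\in[1,m_i/m],\qquad\bar z=\frac1d\sum_iz_i\le\frac1m,\qquad Q=\frac{\sum_iz_i^2}{\sum_iz_i}\ge1.$$
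Then $x_-=0$ and $x_+=x(m)$, and the ratio in (14) is $(1-\bar z)/(Q-\bar z)$. This is non-increasing in both $\bar z$ and $Q$.

Now $dz_i/dh=-x(m)z_i(z_i-1)$, so $\bar z$ is non-increasing in $h$. Let $\langle\cdot\rangle$ denote the average with weights proportional to $z_i$. Then
$$dQ/dh=-x(m)\big\{2\langle z(z-1)\rangle-\langle z\rangle\langle z-1\rangle\big\}\le0 .$$
The infimum is thus attained at $h=0$, where $\bar z=1/m$ and $Q=\tilde m/m$. □

**Example 1 (a covariate).** Take groups of equal size $m\ge2$, an intercept and one centered covariate. Let $\omega$ be the share of the covariate's sum of squares that lies within groups. If $\omega\in\{0,1\}$, then $\mathcal K=\{0,m\}$ and $\kappa=1$.

Otherwise, $\mathcal K=\{0,m\omega,m\}$. We have $\bar x/x(m)=1/m$, while $x(m\omega)/x(m)$ increases from $\omega$ to 1 with $h$. So (14) gives
$$\kappa=(m\omega-1)^+/(m-1).$$
The sampler is exponentially slow on an open set of data exactly when $0<\omega<(m+1)/(2m)$. A covariate orthogonal to $Z_1$, as in Johnson and Jones (2010), has $\omega=1$. Orthogonality is not needed for geometric ergodicity, but a large enough departure from it changes the worst-case rate completely.

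**Example 2 (nested factors).** In a balanced nested design of any depth with $X=1_d$, the $K_i$ are multiples of nested orthogonal projections, and $v_0>0$ on $\mathcal V$. Any subfamily containing $K_0$ spans a commutative algebra. So $\Gamma=\Delta V^{-1}\Delta$ is allowed in (15), and $\kappa=1$. Hence $T_n(M)$ has order $n^{2/3}$.

**Example 3 (crossed factors).** Balance alone is not enough. Let a cluster be an $m\times m$ table, $m\ge2$, with an intercept and random row and column effects. Take $\bar y=0$ and $S=I+s1_d1_d^T/d$.

The eigenvalues of $V$ are $v_0+mv_1+mv_2$ (once), $v_0+mv_1$ and $v_0+mv_2$ (each $m-1$ times), and $v_0$. As $s\to\infty$, the point $v=(1,s,0)$ gives $2\ell=m\log s+O(1)$. On the plane $v_1=v_2$, each of the middle eigenvalues is at least half of the largest, so $2\ell\ge(2m-1)\log s-C$.

For large $s$, the set of MLEs therefore avoids this plane. It is also symmetric about the plane, so it is disconnected. By Theorem 1, $\kappa<1/2$, and the sampler is exponentially slow on an open set of data.

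**Remark 2.** Formula (14) also applies to the restricted likelihood of a single, unreplicated data set with one random factor. That likelihood corresponds to $\ell$ for the design with no fixed effects, the matrix $L^TZ_1$ in place of $Z_1$, and $S=L^Tyy^TL$. It depends on $S$ only through the squared lengths of the projections of $L^Ty$ onto the eigenspaces of $L^TKL$.

Assume that there are at least two such eigenspaces. By Proposition 1, the restricted likelihood has a unique maximizer for every $y$ whose projections are all non-zero if and only if (14), computed for this reduced design, is at least $1/2$.

## Appendix: Preliminary Results

### A.1 Proof of Lemma 1

Let $f(\theta)$ be bounded, and put $h(t)=E(f|t)$. Differentiating the conditional density gives
$$D_ih=\mathrm{Cov}\big(f,\ \lambda_i\|u_i\|^2/2\,\big|\,t\big).$$
Given $t$ and $y$, the vector $u_i$ is normal. Its covariance is at most its prior covariance $v_iI$. Writing $\hat u_i$ for its mean, we get
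$$\mathrm{Var}(\lambda_i\|u_i\|^2/2\,|\,t)\le nq_i/2+\lambda_i\|\hat u_i\|^2 .$$

The conditional mean minimizes
$$\sum_i\lambda_i\|u_i\|^2+(\beta-\mu_\beta)^T\Sigma_\beta^{-1}(\beta-\mu_\beta)$$
subject to the model equations. Comparing with the best choice that has $\beta=\mu_\beta$ gives
$$\sum_i\lambda_i\|\hat u_i\|^2\le\sum_k(y_k-X\mu_\beta)^TV^{-1}(y_k-X\mu_\beta)\le Cnw .$$
Hence $\|\nabla h\|^2\le Cnw\,\mathrm{Var}(f|t)$, and
$$\mathrm{Var} f=E\,\mathrm{Var}(f|t)+\mathrm{Var}\,h\le(1+Cn\Gamma)\,E\,\mathrm{Var}(f|t).$$
Bounded functions are dense in $L^2$, so (2) proves the first statement.

Given $\theta$, the $t_i$ are independent and have log-concave densities. The variance of $t_i$ is the trigamma function at $a_i+nq_i/2$, which is at most $C/n$. A log-concave law on the line has Poincaré constant at most 12 times its variance (Bobkov, 1999), and Poincaré inequalities tensorize. Thus $E\,\mathrm{Var}(g|\theta)\le Cn^{-1}E\|\nabla g\|^2$, and (2) proves the second statement. □

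### A.2 Proof of Lemma 2

We begin with a form of the weighted least squares bound used by Khare and Hobert (2011) and Román and Hobert (2015). Let $A$ have full row rank, and let $W$ be a positive diagonal matrix. Then $WA^T(AWA^T)^{-1}y$ is a convex combination of the basic solutions of $Au=y$. The weight of a basis $B$ is proportional to $\det(A_B)^2\prod_{j\in B}W_{jj}$. This follows from Cramer's rule and the Cauchy–Binet formula; see Ben-Tal and Teboulle (1990).

Apply it with $W=\oplus_iv_iI_{q_i}$, first to $A=(Z_0\ \cdots\ Z_r)$ and then to $L^TA$. The basic solutions do not depend on $t$, and the unnormalized weights are exponentials of affine functions of $t$. Hence
$$v_iZ_i^TV^{-1}\quad\text{and}\quad v_iZ_i^TP \tag{16}$$
are bounded, along with their first and second $t$-derivatives. The same holds for $\hat\beta$, because $X\hat\beta=\bar y-VP\bar y$.

Call a positive definite matrix function $A(t)$ *controlled* if $A^{-1/2}(D_iA)A^{-1/2}$ and $A^{-1/2}(D_iD_jA)A^{-1/2}$ are bounded. Then $\log\det A$ and $\log\mathrm{tr}A$ have bounded first and second derivatives. The matrix $V$ is controlled. The property is preserved by inversion, by the map $A\mapsto X^TAX$, by positive scalar multiples, and by adding a constant non-negative definite matrix. The resulting bounds do not depend on the scalar or on the added matrix.

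It follows that $H+n^{-1}\Sigma_\beta^{-1}$ and $(\Sigma_\beta+(nH)^{-1})^{-1}$ are controlled uniformly in $n$. The latter is at most $\Sigma_\beta^{-1}$. This proves the bounds on the $t$-derivatives of $R_n$. The bounds on compact sets hold because $R_n$ is a smooth function of $(v,\bar y,1/n)$, including at $1/n=0$.

For the second statement, put
$$\sigma=1+\sum_iv_i,\qquad\omega_i=-D_iw=v_i\,\mathrm{tr}(V^{-1}K_iV^{-1}),$$
so that $\omega_i\ge0$ and $\sum_i\omega_i=w-1$. By (6), (16) and $S\succeq M^{-1}I$,
$$v_i\,\mathrm{tr}(V^{-1}K_i)-C/v_i\ \le\ 2D_i\ell\ \le\ d-\omega_i/M .$$
For the largest $v_i$ we have $V\preceq Cv_iI$, and so $v_i\,\mathrm{tr}(V^{-1}K_i)\ge c$. Also, $\sum_i\omega_i^2\ge(w-1)^2/(r+1)$. Consequently,
$$\nabla\log\sigma\cdot\nabla\ell\ge c-C/\sigma,\qquad\nabla\log w\cdot\nabla\ell\ge cw-C .$$

Let $F=\nabla(\alpha\log\sigma+\log w)$, with $\alpha$ a large constant. Then $F$ and its divergence are bounded, $F_i\le\alpha v_i$, and
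$$F\cdot\nabla\ell\ge cw-C/\sigma.$$
The claimed inequality follows with $\Omega=\{v\in\mathcal V:w\sigma\le C'\}$ for a large $C'$. This set is compact. By continuity, $\sum_iF_iv_i\partial_i\ell>0$ on all of $\mathcal V\setminus\Omega$. This sum vanishes at stationary points, so they lie in $\Omega$. □

### A.3 Proof of Lemma 3

Let $\gamma_1,\dots,\gamma_d$ be the eigenvalues of $V$. On $\mathcal D_M$,
$$2\ell\ge\sum_j\big\{\log\gamma_j+1/(M\gamma_j)\big\}.$$
So $\ell\ge cw-C$, and $\ell\to\infty$ off compact subsets of $\mathcal V$, uniformly in $\xi$. In particular, $w^2e^{-\ell}$ is bounded, and $\inf_A\ell(\cdot\,;\xi_n)\to\inf_A\ell(\cdot\,;\xi)$.

The prior is proper and $e^{-R_n}\le Cn^{p/2}$. Therefore
$$\int_Aw^2e^{-U}dt\le Cn^{p/2}\exp\big\{-(n-1)\inf_A\ell(\cdot\,;\xi_n)\big\},$$
which gives the upper bound.

For the lower bound, fix $\epsilon>0$. Choose a closed ball in $O\cap(0,\infty)^{r+1}$ on which $\ell(\cdot\,;\xi)\le\inf_O\ell+\epsilon$. On this ball $U-n\ell(\cdot\,;\xi_n)$ is bounded, and $\ell(\cdot\,;\xi_n)$ converges uniformly. Integrate over the ball and let $\epsilon\to0$. □
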